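\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{hyp}{Assumption}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Call}{\mathsf{C}_{\mathrm{all}}}
\newcommand{\Copt}{\mathsf{C}_{\mathrm{opt}}}
\newcommand{\Cone}{\mathsf{C}_{\mathrm{one}}}
\newcommand{\Coin}{\mathsf{Coin}}
\newcommand{\Stop}{\mathsf{Stop}}

\title{\Large\bf THE MONTE CARLO COMPLEXITY OF BERMUDAN GAMES\\ WITH ASYMMETRIC INFORMATION}
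\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum stopping games with $N$ exercise dates in which the two players observe arbitrary flows of information. Bermudan game options with private information are the main example. Payoffs lie in $[0,1]$, and the model is accessed through a simulator that draws scenarios conditionally on what either player has seen. We consider an entropy-regularised policy improvement flow and show that its randomised stopping rules can be sampled exactly. This gives the value to within $\varepsilon$, and $\varepsilon$-optimal strategies, from $(N+1)^{O(1/\varepsilon)}$ draws on average. The bound needs no Markov property and does not depend on the size of the signal spaces. We then prove three worst-case lower bounds, valid for every algorithm and all small $\varepsilon$. Game options require $e^{\Omega(1/\varepsilon)}$ draws even with a single exercise date, so their complexity is $e^{\Theta(1/\varepsilon)}$ for each fixed $N$. If only the holder has private information and $N\geq\varepsilon^{-2/5}$, then $\exp(\Omega(\varepsilon^{-1/5}))$ draws are still needed, which rules out a fully polynomial scheme. Finally, for payoffs that may depend arbitrarily on the two stopping dates, the complexity is $N^{\Theta(1/\varepsilon)}$ whenever $N\geq(11/\varepsilon)^{12}$.
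\end{abstract}

\tableofcontents

\section{Introduction}

A game option, in the sense of Kifer \cite{K2000}, is a contract that its holder may exercise and its issuer may cancel. The holder receives $P_t$ if she exercises at date $t$, and the larger amount $R_t$ if the issuer cancels at $t$ before she has exercised. Callable and convertible bonds are standard examples. The two parties to such a contract seldom know the same things. If they observe filtrations $\mathbb F^1$ and $\mathbb F^2$, the quantity to compute is
\begin{equation}\label{intro}
V=\sup_{\tau}\inf_{\sigma}\EE\big[P_\tau\I_{\{\tau\leq\sigma\}}+R_\sigma\I_{\{\sigma<\tau\}}\big],
\end{equation}
where $\tau$ and $\sigma$ are randomised stopping times of $\mathbb F^1$ and $\mathbb F^2$ respectively. The game is called \emph{Bermudan} when there are finitely many exercise dates, and \emph{American} when any date is allowed.

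When $\mathbb F^1=\mathbb F^2$, the value solves a doubly reflected backward stochastic differential equation (BSDE). Chee, Frikha and Li \cite{CFL2025} describe the strategies of the Bermudan game by conditional stopping probabilities and regularise this equation by entropy. They obtain a policy iteration that ends after about as many rounds as there are dates, under almost no assumptions on the dynamics. American options are treated in \cite{CFL2026a,CFL2026b}. Their aim is a method that works from simulated data in any model. However, their convergence results take conditional expectations as given, and they rest on backward induction in a common filtration.

Under asymmetric information, randomisation becomes necessary, since a player reveals something by not stopping. Gr\"un \cite{G2013} studies diffusion games in which one player knows which of finitely many regimes is in force. Related models are analysed by Gensbittel and Gr\"un \cite{GG2019} and De Angelis \emph{et al.}\ \cite{DEG2022}. De Angelis, Merkulov and Palczewski \cite{DMP2022} prove, by a minimax theorem, that the value exists for general filtrations. On the numerical side, Ba\v nas \emph{et al.}\ \cite{BFR} give a convergent scheme for Gr\"un's model, in which the state is enlarged by the belief of the uninformed player. For two general filtrations no finite-dimensional state of this kind is available, because each player must form beliefs about the beliefs of the other.

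A separate line of research asks what can be computed from a simulator alone. With common information and a fixed number of dates, multilevel methods reach accuracy $\varepsilon$ at a cost close to $\varepsilon^{-2}$, with constants that grow exponentially in the number of dates \cite{ZWBG,SHK2026}. Grill \emph{et al.}\ \cite{GDMMV} obtain a cost polynomial in $1/\varepsilon$ for discounted entropy-regularised games of perfect information. The result closest to ours is that of Chen and Goldberg \cite{CG2018}. For one player who observes her reward, they give a scheme of cost $\exp(O(\varepsilon^{-2}))N^{O(1/\varepsilon)}$, which is polynomial in the number $N$ of dates at each fixed accuracy. We know of no comparable guarantee under asymmetric information, and of no earlier lower bound specific to that setting.

The present paper provides both. We assume that payoffs lie in $[0,1]$ and that scenarios can be drawn conditionally on the observations of either player. The cost of an algorithm is the number of scenarios it draws. Besides \eqref{intro}, we allow payoffs that are arbitrary functions of the scenario and of the two stopping dates. Theorem \ref{thm:upper} shows that
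\[
72\,\varepsilon^{-2}(N+1)^{12/\varepsilon}
\]
draws determine $V$ to within $\varepsilon$ with probability $3/4$, whatever the two filtrations are. It also gives $\varepsilon$-optimal strategies that each player can run online. Conversely, there is an absolute constant $c>0$ such that, for small $\varepsilon$, every algorithm needs the following numbers of draws in the worst case.
\begin{center}
\begin{tabular}{llll}
\hline
Class of games & Number of dates & Draws needed & \\
\hline
Game options, only the holder informed & $N\geq\varepsilon^{-2/5}$ & $\exp(c\,\varepsilon^{-1/5})$ & Theorem \ref{thm:one}\\
Game options & $N\geq1$ & $\exp(c/\varepsilon)$ & Theorem \ref{thm:two}\\
Arbitrary payoffs & $N\geq(11/\varepsilon)^{12}$ & $N^{c/\varepsilon}$ & Theorem \ref{thm:three}\\
\hline
\end{tabular}
\end{center}
Thus the cost stays polynomial in the horizon under any information structure, but it is exponential in the accuracy. The exponent of our upper bound has the right order for game options at each fixed $N$, and the right order jointly in $N$ and $\varepsilon$ for arbitrary payoffs in the stated range. The exponential cost is caused by the asymmetry of information: with one exercise date and common information, plain nested simulation costs $O(\varepsilon^{-4})$.

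Our algorithm improves the stopping probabilities of \cite{CFL2025} continuously, with the entropy measured relative to the current policy. The resulting flow is a replicator equation, and its regret analysis follows a known pattern; see Hofbauer \emph{et al.}\ \cite{HSV2009} and, for extensive games, Perolat \emph{et al.}\ \cite{P2021}. We sample it by a branching recursion in the manner of Wild \cite{W1951} and McKean \cite{M1975}, using pairwise comparisons as in Schlag \cite{S1998}. A direct count gives such a recursion a cost exponential in $N$. The new point is that the simulator is needed only when two independent decisions disagree. The chance of this is at most twice the stopping probability, and these probabilities sum to at most one along a path once they are weighted by survival.

The lower bounds borrow from several sources. The first uses Shamir's secret sharing \cite{S1979} and the soundness argument of the sum-check protocol \cite{LFKN}. The second is inspired by the Forrelation problem of Aaronson and Ambainis \cite{AA2018}. The third combines secret sharing with a device of Gensbittel, P\k eski and Renault \cite{GPR2022}, in which the first player to make an inconsistent report loses. A bound exponential in $1/\varepsilon$ is also known for the local computation of matchings \cite{BRR2023}. Our proofs do not rely on results from these papers.

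\medskip
\noindent\textbf{Organization of the paper.}
Section \ref{sec:tools} fixes the model and the measure of cost. Section \ref{sec:game} introduces the policy improvement flow and proves that its time averages are nearly optimal. Section \ref{sec:mc} describes the exact sampler, bounds its cost and treats American game options. Section \ref{sec:lower} contains the three lower bounds. Two technical lemmas are proved in the Appendix.

\section{Tools and Notations}\label{sec:tools}

Let $(\Omega,\cF,\PP)$ be a standard Borel probability space, whose points we call scenarios. The exercise dates are numbered $0,\dots,N-1$, with $N\geq1$, and $N$ is the maturity. Player $1$ is the holder and player $2$ the issuer. By date $t<N$, player $i$ has observed a signal history $H^i_t$ with values in a standard Borel space. We only require that $\cF^i_t=\sigma(H^i_t)$ increase with $t$. We fix a regular conditional law $Q^i_t(\eta,d\omega)$ of the scenario given $H^i_t=\eta$.

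If the holder stops at $t$ and the issuer at $u$, the holder receives a measurable amount $g(\omega;t,u)\in[0,1]$. The game is a \emph{game option} if
\begin{equation}\label{option}
g(t,u)=P_t\I_{\{t\leq u\}}+R_u\I_{\{u<t\}},\qquad 0\leq P\leq R\leq1.
\end{equation}
Neither player sees the other stop. For a game option this is immaterial, since the first stop ends the contract. We write $g^1(t,u)=g(t,u)$ and $g^2(t,u)=1-g(u,t)$. Player $i$ then maximises $g^i$, whose first argument is that player's own date.

A \emph{policy} of player $i$ is a sequence $h_t=h_t(H^i_t)\in[0,1]$, $t<N$, of conditional stopping probabilities, completed by $h_N=1$. The probabilities of reaching date $t$ and of stopping there are
\[
\cE_t(h)=\prod_{v<t}(1-h_v),\qquad x_t(h)=\cE_t(h)h_t.
\]
Every adapted probability vector $(x_t)_{t\leq N}$ comes from a policy, namely $h_t=x_t/(1-\sum_{v<t}x_v)$ with $0/0=0$. Policies therefore describe all randomised stopping times. The expected payoff is
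\[
J(h^1,h^2)=\EE\sum_{t,u=0}^N x_t(h^1)\,x_u(h^2)\,g(t,u).
\]
The value is $V=\sup_{h^1}\inf_{h^2}J=\inf_{h^2}\sup_{h^1}J$; the equality is recovered in Theorem \ref{thm:flow}. A policy is \emph{$\varepsilon$-optimal} if it guarantees at least $V-\varepsilon$ to the holder or, for the issuer, a payment of at most $V+\varepsilon$.

\begin{hyp}\label{hyp}
An algorithm knows $N$ and $\varepsilon$, and learns about the game only through \emph{draws}. A draw is an independent scenario with law $\PP$, or with law $Q^i_t(\eta,\cdot)$ for $(i,t,\eta)$ chosen by the algorithm. It comes with its signals and its table of payoffs.
\end{hyp}

The \emph{complexity} of a class of games is the least $q$ for which some randomised algorithm, using at most $q$ draws, estimates the value of every game in the class to within $\varepsilon$ with probability at least $3/4$. We write $\Call(N,\varepsilon)$ for the class of all games and $\Copt(N,\varepsilon)$ for game options. We write $\Cone(N,\varepsilon)$ for game options with the information structure of \cite{G2013}. In these, both players observe a public process, the holder also knows from date $0$ a finite-valued regime independent of that process, and the payoffs are adapted to the holder's information. Clearly
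\[
\Cone(N,\varepsilon)\leq\Copt(N,\varepsilon)\leq\Call(N,\varepsilon).
\]
Inserting an exercise date with $P=0$ and $R=1$ does not change the value. Hence $\Cone$ and $\Copt$ are non-decreasing in $N$.

\section{Bermudan Game with Asymmetric Information}\label{sec:game}

\subsection{Representation of the gain from a deviation}

Fix a pair of policies $h=(h^1,h^2)$ and a player $i$. In a given scenario, let $G^i_t$ be the reward for stopping at $t$, and $W^i_t$ the reward for following $h^i$ from $t$ onwards:
\begin{equation}\label{GW}
G^i_t=\sum_{u=0}^N x_u(h^{3-i})g^i(t,u),\qquad W^i_N=G^i_N,\qquad W^i_t=W^i_{t+1}+h^i_t\,(G^i_t-W^i_{t+1}).
\end{equation}
The advantage of stopping at $t<N$, as player $i$ sees it, is
\begin{equation}\label{D}
D^i_t[h](\eta)=\int(G^i_t-W^i_{t+1})\,dQ^i_t(\eta,\cdot)\in[-1,1].
\end{equation}

\begin{rem}
Projecting \eqref{GW} on $\cF^i_t$ gives the linear BSDE for a randomised stopping rule used in \cite{CFL2025}, and $D^i_t$ is the reward minus the continuation value. Here, however, the reward involves the past stopping probabilities of the opponent, which player $i$ does not observe. The two equations form a forward-backward system.
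\end{rem}

The next lemma is the performance difference identity of Kakade and Langford \cite{KL2002} in our setting.

\begin{lem}\label{lem:pd}
For every policy $h^*$ of player $i$,
\[
\EE\sum_{t\leq N}x_t(h^*)G^i_t-\EE W^i_0=\EE\sum_{t<N}\cE_t(h^*)\,(h^*_t-h^i_t)\,D^i_t[h].
\]
\end{lem}
\begin{proof}
Write $\cE^*_t=\cE_t(h^*)$ and drop the index $i$. Telescoping gives
\[
\sum_{t\leq N}x_t(h^*)G_t-W_0=\sum_{t<N}\big(\cE^*_th^*_tG_t+\cE^*_{t+1}W_{t+1}-\cE^*_tW_t\big)=\sum_{t<N}\cE^*_t(h^*_t-h_t)(G_t-W_{t+1}).
\]
Now condition the term of index $t$ on $\cF^i_t$.
\end{proof}

\subsection{Entropy-regularised policy improvement}

Given a temperature $\lambda$, improve a stopping probability $h$ with advantage $D$ by maximising
\[
p\longmapsto pD-\lambda\Big(p\ln\frac ph+(1-p)\ln\frac{1-p}{1-h}\Big).
\]
The maximiser is $h+\lambda^{-1}h(1-h)D+O(\lambda^{-2})$. Many such steps at a high temperature lead to the flow
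\begin{equation}\label{flow}
\partial_sh^i_t(s)=h^i_t(s)\big(1-h^i_t(s)\big)D^i_t[h(s)],\qquad h^i_t(0)=\frac1{N+1-t},\qquad t<N,\ i=1,2.
\end{equation}
The parameter $s$ measures the amount of learning and is unrelated to the dates. At $s=0$, each player stops at a uniformly distributed date.

\begin{lem}\label{lem:wp}
Put $\cT(h)=h+h(1-h)D[h]$, coordinate by coordinate. The equation
\begin{equation}\label{mild}
h(s)=e^{-s}h(0)+\int_0^se^{-(s-r)}\cT(h(r))\,dr
\end{equation}
has exactly one measurable solution with values in the pairs of policies. It solves \eqref{flow}, and $\ln h^i_t(s)$ and $\ln(1-h^i_t(s))$ are $1$-Lipschitz in $s$ for $t<N$.
\end{lem}
\begin{proof}
Pairs of policies form a closed convex set of bounded Borel functions for the supremum norm. The map $\cT$ preserves this set because $|D|\leq1$. It is Lipschitz, with a constant depending on $N$, because $G$ and $W$ are polynomials in the stopping probabilities with bounded coefficients. The right-hand side of \eqref{mild} is a convex combination, so Picard iteration stays in the set and gives existence and uniqueness. Differentiating yields \eqref{flow}. Thus $h$ and $1-h$ solve linear equations with coefficients $(1-h)D$ and $-hD$, both in $[-1,1]$.
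\end{proof}

For $S>0$, let $\bar h^i$ be the policy that picks $s$ uniformly in $[0,S]$ and then follows $h^i(s)$. In other words, $x_t(\bar h^i)=S^{-1}\int_0^Sx_t(h^i(s))\,ds$. Put $\bar J=S^{-1}\int_0^SJ(h(s))\,ds$.

\begin{theorem}\label{thm:flow}
The game has a value $V$, and $|V-\bar J|\leq\ln(N+1)/S$. Both $\bar h^1$ and $\bar h^2$ are $2\ln(N+1)/S$-optimal.
\end{theorem}
\begin{proof}
\emph{Step 1.} For a policy $h^*$ of player $i$, consider the cross-entropy
\[
K(s)=-\EE\sum_{t\leq N}x_t(h^*)\ln x_t(h^i(s))=-\EE\sum_{t<N}\cE_t(h^*)\Big[h^*_t\ln h^i_t(s)+(1-h^*_t)\ln\big(1-h^i_t(s)\big)\Big].
\]
We have $K\geq0$ and $K(0)=\ln(N+1)$. Lemma \ref{lem:wp} allows us to differentiate under the expectation, and
\[
-K'(s)=\EE\sum_{t<N}\cE_t(h^*)\big(h^*_t-h^i_t(s)\big)D^i_t[h(s)].
\]
By Lemma \ref{lem:pd}, this is the gain of player $i$ from replacing $h^i(s)$ by $h^*$. Its integral over $[0,S]$ is at most $\ln(N+1)$.

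\emph{Step 2.} Since $J$ is bilinear in the vectors $x(h^1)$ and $x(h^2)$, Step 1 gives
\[
\bar J-\frac{\ln(N+1)}S\leq\inf_{h^2}J(\bar h^1,h^2)\leq\sup\inf J\leq\inf\sup J\leq\sup_{h^1}J(h^1,\bar h^2)\leq\bar J+\frac{\ln(N+1)}S.
\]
Letting $S\to\infty$ shows that the value exists. The other claims are contained in the same chain.
\end{proof}

\section{Monte Carlo Implementation}\label{sec:mc}

\subsection{Description of the algorithm}

The flow \eqref{flow} takes place in a space of functions of the signal histories, and we never compute it. Algorithm \ref{alg} instead produces a single decision with the right probability. Every call uses fresh, independent randomness.

\begin{algorithm}[H]
\caption{Exact sampling of the policy improvement flow}\label{alg}
\DontPrintSemicolon
\textbf{Procedure} $\Coin(i,t,\eta,s)$\;
\quad 1. Sample a standard exponential variable $E$. If $E\geq s$, return a Bernoulli variable with parameter $1/(N+1-t)$. Otherwise set $r=s-E$.\;
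\quad 2. Call $\Coin(i,t,\eta,r)$ twice. If the two results agree, return their common value.\;
\quad 3. Otherwise draw $\omega$ from $Q^i_t(\eta,\cdot)$, and set $\tau=\Stop(i,t+1,\omega,r)$ and $\sigma=\Stop(3-i,0,\omega,r)$. Return a Bernoulli variable with parameter $\frac12\big(1+g^i(\omega;t,\sigma)-g^i(\omega;\tau,\sigma)\big)$.\;
\BlankLine
\textbf{Procedure} $\Stop(i,a,\omega,s)$\;
\quad For $t=a,\dots,N-1$ in turn, call $\Coin(i,t,H^i_t(\omega),s)$, and return $t$ as soon as the result is $1$. If this never happens, return $N$.\;
\end{algorithm}

\begin{pro}\label{pro:exact}
The procedure $\Coin(i,t,\eta,s)$ terminates almost surely and returns $1$ with probability $h^i_t(s)(\eta)$.
\end{pro}
\begin{proof}
A call of $\Coin$ makes at most $2N+2$ further calls, directly or through $\Stop$, after reducing $s$ by an exponential variable. The recursion is therefore dominated by a branching process in which each individual splits into $2N+2$ at rate one, run for a time $s$. The expected number of calls is finite, uniformly in $(i,t,\eta)$ and for bounded $s$.

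Let $p^i_t(s)(\eta)$ be the probability of returning $1$. Calls at different dates are independent, so $\Stop(i,a,\omega,r)$ follows the policy $p^i(r)$ from date $a$. By \eqref{GW} and \eqref{D}, step 3 returns $1$ with probability $\frac12(1+D^i_t[p(r)](\eta))$. Given $r$, the overall probability is
\[
p^2+2p(1-p)\,\frac{1+D[p]}2=\cT(p),\qquad p=p(r).
\]
Hence $p$ solves \eqref{mild}, and $p=h$ by Lemma \ref{lem:wp}.
\end{proof}

\subsection{Upper estimate of the cost}

The branching process in the last proof grows at rate $2N+1$. The true rate is at most $6$.

\begin{pro}\label{pro:cost}
For all $(i,a,\omega)$, the procedure $\Stop(i,a,\omega,s)$ uses on average at most $(e^{6s}-1)/3$ draws and at most $2(N+1)e^{6s}$ calls of $\Coin$.
\end{pro}
\begin{proof}
\emph{Step 1.} Let $k^i_t(s)(\eta)$ be the expected number of draws made by $\Coin(i,t,\eta,s)$. We measure it against the stopping probability, setting
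\[
\kappa(s)=\sup_{r\leq s}\ \sup_{i,t,\eta}\ \frac{k^i_t(r)(\eta)}{h^i_t(r)(\eta)}.
\]
This is finite by the previous proof, since $h^i_t(r)\geq e^{-r}/(N+1)$. The procedure $\Stop$ reaches date $t$ with probability $\prod_{a\leq v<t}(1-h^i_v(s))$, independently of the randomness used at $t$. Its expected number of draws is thus at most
\begin{equation}\label{key}
\kappa(s)\sum_{a\leq t<N}h^i_t(s)\prod_{a\leq v<t}\big(1-h^i_v(s)\big)\leq\kappa(s).
\end{equation}

\emph{Step 2.} Given $r$, step 2 of $\Coin$ costs at most $2\kappa(r)h^i_t(r)$ on average. Step 3 is reached with probability at most $2h^i_t(r)$, and by \eqref{key} it then costs at most $1+2\kappa(r)$. Lemma \ref{lem:wp} gives $e^{-(s-r)}h^i_t(r)\leq h^i_t(s)$, so
\[
k^i_t(s)\leq\int_0^se^{-(s-r)}h^i_t(r)\big(2+6\kappa(r)\big)\,dr\leq h^i_t(s)\int_0^s\big(2+6\kappa(r)\big)\,dr.
\]
Hence $\kappa(s)\leq\int_0^s(2+6\kappa)$, and Gr\"onwall's lemma yields $\kappa(s)\leq(e^{6s}-1)/3$.

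\emph{Step 3.} Define $\tilde\kappa$ in the same way, counting calls of $\Coin$ instead of draws. The initial call counts for $1\leq(N+1)e^sh^i_t(s)$. The argument above gives $\tilde\kappa(s)\leq(N+1)e^s+6\int_0^s\tilde\kappa$, whence $\tilde\kappa(s)\leq\frac65(N+1)e^{6s}$.
\end{proof}

We can now state our main positive result.

\begin{theorem}\label{thm:upper}
Consider any game of Section \ref{sec:tools}, with payoffs in $[0,1]$ and the simulator of Assumption \ref{hyp}. Let $0<\varepsilon\leq1$ and $S=2\ln(N+1)/\varepsilon$.
\begin{enumerate}
\item[(i)] The following rule is $\varepsilon$-optimal for player $i$: pick $s$ uniformly in $[0,S]$, and stop at the first date $t$ at which $\Coin(i,t,H^i_t,s)$ returns $1$, or at $N$ if there is none. Along every signal path, it uses on average at most $(N+1)^{12/\varepsilon}$ draws and $2(N+1)^{1+12/\varepsilon}$ calls of $\Coin$.
\item[(ii)] We have $\Call(N,\varepsilon)\leq72\,\varepsilon^{-2}(N+1)^{12/\varepsilon}$.
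\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{pro:exact}, the rule in (i) is $\bar h^i$. Since $e^{6S}=(N+1)^{12/\varepsilon}$, claim (i) follows from Theorem \ref{thm:flow} and Proposition \ref{pro:cost}.

For (ii), pick $s$ uniformly in $[0,S]$, draw $\omega$ from $\PP$, and compute
\[
g\big(\omega;\Stop(1,0,\omega,s),\Stop(2,0,\omega,s)\big).
\]
This variable lies in $[0,1]$, and its mean $\bar J$ is within $\varepsilon/2$ of $V$. It costs at most $1+\frac23(e^{6S}-1)\leq e^{6S}$ draws on average. Take the mean of $n=\lceil8\varepsilon^{-2}\rceil\leq9\varepsilon^{-2}$ independent copies. By Chebyshev's inequality, it differs from $\bar J$ by more than $\varepsilon/2$ with probability at most $1/8$. Abort if more than $8ne^{6S}$ draws are needed. By Markov's inequality, this also has probability at most $1/8$.
\end{proof}

\begin{rem}
Apart from its recursive calls, each call of $\Coin$ performs a bounded number of elementary operations, so the running time is also $(N+1)^{O(1/\varepsilon)}$ at unit cost per draw. The dimension of the model enters only through the cost of one draw. Conditional draws are immediate in the setting of $\Cone$ when the public process can be continued from any history. In other models they may require a filter. The theorem is a statement about complexity, and we do not propose the exponent $12/\varepsilon$ for practical use.
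\end{rem}

\subsection{American game options}

Let $0\leq P\leq R\leq1$ be continuous processes on $[0,T]$. Let the players in \eqref{intro} use stopping times of their own filtrations, randomised by independent private variables.

\begin{cor}
Suppose that there are $A,a>0$ such that, for all $N\geq1$,
\[
\varpi_N:=\EE\sup_{|t-u|\leq T/N}\big(|P_t-P_u|\vee|R_t-R_u|\big)\leq AN^{-a}.
\]
Suppose also that the simulator of Assumption \ref{hyp} is available on every uniform grid. Then the American game has a value. For $\varepsilon\leq1/2$, it can be estimated to within $\varepsilon$, with probability $3/4$, from $\exp(C\varepsilon^{-1}\ln(1/\varepsilon))$ draws, where $C$ depends only on $A$ and $a$.
\end{cor}
\begin{proof}
Let $V_N$ be the value of the game on the grid of mesh $T/N$. Write $\tau^+$ for $\tau$ rounded up to the grid, which is again a stopping time. If $\sigma$ takes grid values, then $\{\tau\leq\sigma\}=\{\tau^+\leq\sigma\}$, so $J(\tau,\sigma)\leq J(\tau^+,\sigma)+\varpi_N$. If $\tau$ takes grid values, rounding $\sigma$ matters only on $\{\sigma<\tau\}$. There it replaces $R_\sigma$ by $R_{\sigma^+}$ or by $P_{\sigma^+}\leq R_{\sigma^+}$, so $J(\tau,\sigma)\geq J(\tau,\sigma^+)-\varpi_N$. The upper and lower American values are therefore within $\varpi_N$ of $V_N$, and they coincide. Apply Theorem \ref{thm:upper} with accuracy $\varepsilon/2$ and $N=\lceil(2A/\varepsilon)^{1/a}\rceil$.
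\end{proof}

\section{Lower Estimates of the Cost}\label{sec:lower}

Each proof in this section builds a random game that depends on a hidden bit $b$. The players know the game, while the algorithm does not. The values for the two choices of $b$ lie in sets more than $2\varepsilon$ apart. A correct algorithm then identifies $b$ with probability $3/4$, so the two laws of its observations are at total variation distance at least $1/2$. We show that this takes many draws. Throughout, $c$ and $\varepsilon_0$ are positive absolute constants.

\subsection{Game options with one informed player}

\begin{theorem}\label{thm:one}
If $\varepsilon\leq\varepsilon_0$ and $N\geq\varepsilon^{-2/5}$, then $\Cone(N,\varepsilon)\geq\exp(c\,\varepsilon^{-1/5})$. The bound holds already for games with at most $\varepsilon^{-3/5}$ regimes. In particular, $\Cone$ is not bounded by a polynomial in $N$ and $1/\varepsilon$.
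\end{theorem}

In the game below, the issuer's cancellation probabilities serve as a certificate that $b\neq1$. Each regime of the holder profits from one possible flaw in that certificate.

\begin{proof}
\emph{Step 1: Sharing the bit.} Let $k=\lfloor(1200\varepsilon)^{-1/5}\rfloor\geq1$, and let $p$ be a prime with $2k<p\leq4k$. Consider the tree of words $v$ of length $|v|\leq k$ over $\ZZ_p\setminus\{0\}$. Give the root the secret $\zeta_\emptyset=b\in\{0,1\}$. At each inner node, let $f_v$ be the affine function on $\ZZ_p$ with $f_v(0)=\zeta_v$ and an independent uniform slope. Give the child $v\alpha$ the secret $\zeta_{v\alpha}=f_v(\alpha)$.

We claim that the joint law of fewer than $2^j$ leaf secrets below a node of height $j$ does not depend on the secret of that node. This is trivial for $j=0$. For $j\geq1$, the subtrees are independent given the secrets of the children, and at most one child has $2^{j-1}$ or more of the leaves below it. By induction only the secret of that child matters, and it is uniform whatever the secret of its parent. This proves the claim.

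\emph{Step 2: The game.} There are stages $\ell=0,\dots,k$. Stage $\ell$ consists of an opening date followed by $p$ dates $(\ell,z)$, $z\in\ZZ_p$. The public process is a sequence of independent uniform letters $\alpha_1,\dots,\alpha_k$, and the word $v_\ell=\alpha_1\cdots\alpha_\ell$ is known from the opening of stage $\ell$. The regime is uniform on a set of $M=kp^2+2$ elements. These are $\mathsf{root}$, $\mathsf{leaf}$, and the pairs $(\ell,f)$ with $0\leq\ell<k$ and $f$ affine on $\ZZ_p$.

We give the payoffs in $[-1,1]$; the map $x\mapsto(1+x)/2$ brings them to $[0,1]$. Set $P=0$ at maturity and, in regime $(\ell,f)$, at the opening of stage $\ell$. Set $P=-1$ otherwise. Set $R=0$, with the following exceptions:
\begin{itemize}
\item in regime $\mathsf{root}$, $R=-1$ at date $(0,1)$;
\item in regime $(\ell,f)$, $R=1$ at date $(\ell,f(0))$ and $R=-1$ at date $(\ell+1,f(\alpha_{\ell+1}))$;
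\item in regime $\mathsf{leaf}$, $R=1$ at date $(k,\zeta_{v_k})$.
\end{itemize}
Then $P\leq R$. There are $(k+1)(p+1)\leq10k^2\leq\varepsilon^{-2/5}$ exercise dates and $M\leq18k^3\leq\varepsilon^{-3/5}$ regimes.

\emph{Step 3: The value.} Given a policy of the issuer, let $y_v(z)$ be the probability that he stops at date $(|v|,z)$ when the public path goes through $v$. The holder never gains by exercising for $-1$. Her only real choice arises in regime $(\ell,f)$, where she may take $0$ at the opening of stage $\ell$ or wait until maturity. Her best reply therefore earns $F(y)/M$, where
\[
F(y)=-y_\emptyset(1)+\sum_{\ell<k}\sum_f\EE\Big[\Big(y_{v_\ell}(f(0))-\frac1{p-1}\sum_{\alpha\neq0}y_{v_\ell\alpha}(f(\alpha))\Big)^+\Big]+\EE\big[y_{v_k}(\zeta_{v_k})\big].
\]
Suppose that $b=1$. Keep only the term $f=f_{v_\ell}$ at each node and drop the positive parts. The sum telescopes, giving $F(y)\geq0$. Since $F(0)=0$, the rescaled value is $1/2$.

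Suppose that $b=0$. Put $\rho=1-1/(p-1)$, so that $\rho^k\geq1/2$, and take
\[
y_v(z)=\frac{\rho^{k-|v|}}{(k+1)p}\,\I_{\{z\neq\zeta_v\}}.
\]
The total mass along a path is at most one, and the rest is placed at maturity. If $f(0)\neq\zeta_v$, then $f$ and $f_v$ agree in at most one point. It follows that all the positive parts vanish, as does the last term of $F$. The rescaled value is thus at most
\[
\frac12-\frac1{4(k+1)pM}\leq\frac12-\frac1{576k^5}<\frac12-2\varepsilon.
\]

\emph{Step 4: Conclusion.} A draw reveals at most one leaf secret. Fix all randomness other than the secrets. The probability of a given sequence of fewer than $2^k$ observations is then the probability that certain fixed leaves carry certain fixed secrets. By Step 1, it does not depend on $b$. Hence at least $2^k$ draws are needed.
\end{proof}

\subsection{Game options with two informed players}

\begin{theorem}\label{thm:two}
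If $\varepsilon\leq\varepsilon_0$ and $N\geq1$, then $\Copt(N,\varepsilon)\geq e^{c/\varepsilon}$. Consequently, for each fixed $N$, $\ln\Copt(N,\varepsilon)$ is of exact order $1/\varepsilon$ as $\varepsilon\to0$.
\end{theorem}

We use a random circuit that carries a vector of signs through many orthogonal maps. Let $U$ be the $4\times4$ matrix with $-1/2$ on the diagonal and $1/2$ elsewhere, which is orthogonal. Set
\[
\Pi=\big\{(a,Ua):a\in\{\pm1\}^4,\ a_1a_2a_3a_4=1\big\}.
\]
For such $a$, the vector $Ua$ equals $a$ if $a$ is constant and $-a$ otherwise. Thus $\Pi\subset\{\pm1\}^8$ and $\Pi=-\Pi$. Under the uniform law on $\Pi$ we have $\EE[aa^\top]=I$, so any two distinct coordinates have correlation $0$ or $\pm1/2$.

Fix $k\geq2$ and a multiple $n$ of $4$. There are layers $0,\dots,k$ of $n$ \emph{wires} each. For $\ell=1,\dots,k$ there are $n/4$ \emph{gates} of level $\ell$, each with four input and four output ports. Independent uniform bijections attach layer $\ell-1$ to the inputs and layer $\ell$ to the outputs of these gates.

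Each wire $w$ has an independent uniform sign $\xi_w$, and each gate an independent uniform vector $z\in\Pi$. A port $j$ attached to the wire $w$ gets the \emph{label} $\gamma_j=z_j\xi_w$. The matrix with entries $\gamma_{j'}U_{j'j}\gamma_j$, indexed by outputs $j'$ and inputs $j$, sends the input signs of the gate to its output signs. Together, the gates of level $\ell$ form an orthogonal matrix $U_\ell$ with
\begin{equation}\label{prop}
\xi_\ell=U_\ell\,\xi_{\ell-1},
\end{equation}
where $\xi_\ell$ is the vector of signs of layer $\ell$. Finally, for $b\in\{\pm1\}$, the wires of layer $0$ carry the \emph{marks} $o_w=\xi_w$ and those of layer $k$ the marks $o_w=b\,\xi_w$.

To \emph{open} a wire is to learn the gates attached to it, together with their labels, their wires and any marks on those wires. The following lemma is proved in Appendix \ref{app:two}.

\begin{lem}\label{lem:circuit}
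If an algorithm adaptively opens at most $q$ wires, the laws of its observations for $b=1$ and $b=-1$ are at total variation distance at most $2(16q)^7(3/4)^{\lfloor k/2\rfloor}+o(1)$ as $n\to\infty$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:two}]
It suffices to treat $N=1$. Take $k=\lfloor1/(100\varepsilon)\rfloor$ with $\varepsilon\leq1/200$.

\emph{Step 1: A bilinear problem.} For $X_0,\dots,X_k,Y_1,\dots,Y_k\in[-1,1]^n$, indexed by wires, put
\[
L(X,Y)=\langle o_0,X_0\rangle+\langle o_k,X_k\rangle+\sum_{\ell=1}^k\langle Y_\ell,X_\ell-U_\ell X_{\ell-1}\rangle.
\]
If $b=1$, then \eqref{prop} gives $L(\xi,Y)=2n$ for all $Y$, while $L(X,0)\leq2n$. If $b=-1$, then $U_\ell^\top\xi_\ell=\xi_{\ell-1}$ gives $L(X,\xi)=0$ for all $X$, while $L(0,Y)=0$. So $\max_X\min_YL=(1+b)n$.

\emph{Step 2: The game option.} The function $L$ is a sum of monomials whose coefficients have total absolute value $(3k+2)n$. A scenario consists of a monomial, chosen in proportion to the absolute value of its coefficient, and two independent signs $\theta_1,\theta_2$, each equal to $1$ with probability $2/3$. Let $\varsigma$ be the sign of the coefficient.

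The holder sees $\theta_1$ and the wire of the $X$-variable. The issuer sees $\theta_2$ and the wire of the $Y$-variable, or a blank if there is none. Set
\[
P_0=\begin{cases}1/2&\text{if }\theta_1=1,\\0&\text{otherwise,}\end{cases}\qquad
R_0=\begin{cases}1/2&\text{if }\theta_2=1\text{ and there is no blank},\\1&\text{otherwise,}\end{cases}\qquad
P_1=R_1=\frac{1+\varsigma\theta_1\theta_2}2.
\]
Exercising for $0$ and cancelling for $1$ are weakly dominated, so we may exclude them. Any remaining stop at date $0$ pays $1/2$.

Let $(1+X_w)/2$ be the probability that the holder continues on seeing $w$ and $\theta_1=1$. Define $Y_w$ likewise for the issuer. Given the monomial, the mean of $\theta_1\I_{\{\text{the holder continues}\}}$ is $\frac23\cdot\frac{1+X_w}2-\frac13=X_w/3$. For the issuer, the corresponding mean is $Y_w/3$, or $1/3$ on a blank. Hence
\[
J=\frac12+\frac{L(X,Y)}{18(3k+2)n}.
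\]
By Step 1, the two values differ by $1/(9(3k+2))>2\varepsilon$.

\emph{Step 3: Conclusion.} A draw conditional on a signal that contains a wire can be produced by opening that wire. For the other draws, the law of the holder's wire does not depend on the circuit, so we pick that wire first and open it. An algorithm with $q$ draws thus opens at most $q$ wires. Letting $n\to\infty$ in Lemma \ref{lem:circuit} gives $(16q)^7\geq\frac14(4/3)^{\lfloor k/2\rfloor}$, which is the lower bound. The matching upper bound is Theorem \ref{thm:upper}.
\end{proof}

\subsection{Games with arbitrary payoffs}

\begin{theorem}\label{thm:three}
If $\varepsilon\leq\varepsilon_0$ and $N\geq(11/\varepsilon)^{12}$, then
\[
N^{c/\varepsilon}\leq\Call(N,\varepsilon)\leq72\,\varepsilon^{-2}(N+1)^{12/\varepsilon}.
\]
\end{theorem}

A stopping date can encode about $\log_2N$ bits. We use them to fit of order $\log N$ rounds of secret sharing into each of about $1/\varepsilon$ stages. For $\varepsilon\leq1/100$, set
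\[
k=\Big\lfloor\frac1{100\varepsilon}\Big\rfloor,\qquad m=2\Big\lfloor\frac{\log_2N}{24}\Big\rfloor,\qquad d=\lceil\log_2(128k)\rceil.
\]
The condition on $N$ ensures that $m\geq d\geq7$.

\smallskip
\noindent\emph{Rounds and classes.} A round $r\in\{1,\dots,km\}$ has stage $\ell=\lceil r/m\rceil$ and position $r-(\ell-1)m$. There are classes $\mathcal C_0,\dots,\mathcal C_{2k+1}$ of $n$ \emph{agents} each. Odd classes belong to the holder and even classes to the issuer. The odd rounds of stage $\ell$ are owned by $\mathcal C_{2\ell-1}$ and the even ones by $\mathcal C_{2\ell}$. Two extra rounds, $0$ and $km+1$, are owned by $\mathcal C_0$ and $\mathcal C_{2k+1}$. Consecutive rounds are thus owned by adjacent classes.

\smallskip
\noindent\emph{Secrets.} Put $d_r=d$ if $r=0$ or if $r$ has position $1$, $2$ or $m$, and $d_r=4$ otherwise. Let $\KK_r$ be the field with $2^{d_r}$ elements. For each round $r\in\{1,\dots,km\}$ owned by its class, an agent $v$ has an independent uniform polynomial $f^v_r$ of degree at most $2$ over $\KK_r$. We set $f^v_0=0$.

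\smallskip
\noindent\emph{Edges.} Put $d'_r=d_{r-1}\wedge d_r$ for $1\leq r\leq km$, and $d'_{km+1}=1$. Fix $\ZZ_2$-linear surjections $\pi_r:\KK_{r-1}\to\ZZ_2^{d'_r}$. A \emph{colour} is a sequence $(\alpha_r,\Lambda_r)_{1\leq r\leq km}$, where $\alpha_r\in\KK_r\setminus\{0\}$ and $\Lambda_r:\KK_r\to\ZZ_2^{d'_r}$ is a $\ZZ_2$-linear surjection. For every colour and every pair of adjacent classes, join the two classes by an independent uniform perfect matching of that colour.

\smallskip
\noindent\emph{Labels.} An edge $e$ \emph{carries check $r$} if one end $u$, the sender, owns round $r-1$ and the other end $v$, the receiver, owns round $r$. For $b\in\ZZ_2$, its labels are
\begin{equation}\label{labels}
\gamma_{e,r}=\Lambda_rf^v_r(\alpha_r)+\pi_rf^u_{r-1}(0)\quad(r\leq km),\qquad\gamma_{e,km+1}=b+\pi_{km+1}f^u_{km}(0),
\end{equation}
where $(\alpha_r,\Lambda_r)$ comes from the colour of $e$. The next lemma is proved in Appendix \ref{app:three}.

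\begin{lem}\label{lem:forest}
Given the matchings, the joint law of the labels on a forest with fewer than $2^{km}$ edges does not depend on $b$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:three}]
The upper bound is Theorem \ref{thm:upper}.

\emph{Step 1: The game.} The scenario is a uniform edge. At date $0$ each player learns the end that belongs to that player, and nothing is learnt afterwards. A \emph{report} of an agent is a list of polynomials of degree at most $2$, one for each round in $\{1,\dots,km\}$ that it owns. An agent has at most $2^{6d+6m}\leq N$ reports. For each class we fix a surjection from dates to reports, so that to stop is to report.

Let $\eta=1/(16k)$ and $w_\ell=\frac14-2(\ell-1)\eta$, so that $w_{k+1}=\frac18$. The stake $a_r$ of a round of stage $\ell$ is $w_\ell$ at position $1$, $w_\ell-\eta$ at position $2$, and $1$ at the other positions.

A check $r\leq km$ \emph{fails} if \eqref{labels} is false when the secrets are replaced by the reports. On an edge that carries such checks, the receiver of the first failed check $r$ pays $a_r$ to the sender. Nothing is paid if no check fails. On an edge between $\mathcal C_{2k}$ and $\mathcal C_{2k+1}$, the issuer pays $1/8$ if $\gamma_{e,km+1}+\pi_{km+1}\hat f(0)=1$, where $\hat f$ is his report for round $km$, and nothing otherwise. Payments to the holder are rescaled by $x\mapsto(1+x)/2$.

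\emph{Step 2: Truthful reports form a saddle point.} For a uniform colour and a non-zero polynomial $f$ of degree at most $2$,
\[
\PP\big(\Lambda_rf(\alpha_r)=0\big)\leq\delta_r:=\frac2{2^{d_r}-1}+2^{-d'_r}.
\]
We have $\delta_r\leq1/4$ for all $r$, and $\delta_r\leq4\cdot2^{-d}\leq\eta/2$ at positions $1$ and $2$.

The payoff of a player is additive over that player's agents. It suffices to show that no agent gains by lying to truthful neighbours. Call the edges between $\mathcal C_{2\ell-1}$ and $\mathcal C_{2\ell}$ \emph{inner}, and the others \emph{outer}. An agent of stage $\ell$ has one inner and one outer edge of each colour, so we add its average gains on the two kinds.

Suppose that the agent lies in a round $r$ of position at least $2$, and that all earlier checks hold on all its inner edges. Then check $r$ fails on a fraction at least $1-\delta_r$ of these edges, and the agent gains at most $1$ on the others. Its average inner gain is at most
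\begin{equation}\label{gain}
-a_r+2\delta_r.
\end{equation}

Consider an agent of $\mathcal C_{2\ell}$, and apply \eqref{gain} to its first lie. The bound is at most $-w_{\ell+1}$ at position $2$ and at most $-1/2$ at later positions. Its outer gain, compared with telling the truth, is at most $w_{\ell+1}\leq1/4$. So it does not gain.

Consider an agent of $\mathcal C_{2\ell-1}$. The check at position $2$ either holds on all its inner edges or fails on all of them, because $\pi_r$ does not depend on the colour. If it holds, the inner gain is at most $0$, by \eqref{gain} applied to the first later lie, if any. The outer gain is also at most $0$, since the agent is the receiver there. If it fails, the inner gain is $w_\ell-\eta$. But then the agent has lied at position $1$, and its average outer loss is at least $(1-\eta/2)w_\ell\geq w_\ell-\eta$. Again it does not gain.

The value is therefore the payoff of truthful reports, which is $\frac12+\frac b{16(2k+1)}$ for $b\in\{0,1\}$. The two values differ by more than $2\varepsilon$.

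\emph{Step 3: Conclusion.} Any draw can be produced by choosing an agent, an adjacent class and a colour, and then revealing the corresponding edge with its labels. Suppose that there are fewer than $2^{km}$ draws, and fix the randomness used for these choices. As $n\to\infty$, the revealed edges form a forest with probability tending to one. The probability of a given sequence of observations is the probability that the matchings contain its edges, times the probability of its labels. For forests, neither factor depends on $b$, by Lemma \ref{lem:forest}. The total variation distance therefore tends to zero. Hence $\Call(N,\varepsilon)\geq2^{km}\geq N^{1/(4800\varepsilon)}$.
\end{proof}

\begin{rem}
Two questions remain open. The payoffs in Theorem \ref{thm:three} are not of the form \eqref{option}, and we do not know whether $\ln\Copt(N,\varepsilon)$ really contains the factor $\ln N$. For one informed player and $N$ of order $1/\varepsilon$, our bounds place $\ln\Cone$ between the orders $\varepsilon^{-1/5}$ and $\varepsilon^{-1}\ln(1/\varepsilon)$, and the lower bound uses a growing number of regimes.
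\end{rem}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:circuit}}\label{app:two}

We may fix the internal randomness of the algorithm. It sees at most $2q$ gates and $16q$ wires. When a new gate is revealed, its seven other wires are uniform among those still available. So, outside an event of probability $O(q^2/n)$, the revealed gates and wires form a forest.

Fix a possible sequence of observations of this kind. Its probability is a factor coming from the wiring, which does not depend on $b$, times
\[
Z_b=\EE\Big[\prod_B\mu_B(\xi)\prod_{w\text{ in layer }0}\I_{\{\xi_w=o_w\}}\prod_{w\text{ in layer }k}\I_{\{b\xi_w=o_w\}}\Big].
\]
Here the products run over the revealed gates and wires, and the signs $\xi_w$ are independent and uniform. The factor $\mu_B(\xi)$ is $1/8$ if the signs at the ports of $B$, multiplied by their labels, form a vector of $\Pi$, and $0$ otherwise. As a function on $\{\pm1\}^8$, it is a probability law that is invariant under a global change of sign and has correlations at most $1/2$ in absolute value.

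\smallskip
\noindent\emph{Step 1: Decay of the bias.} A \emph{branch} at a wire $w$ consists of $w$ and the part of the forest on one side of it. Let $Z(\pm)$ be the expected product of the factors of the branch given $\xi_w=\pm1$. Its \emph{bias} is
\[
\beta=\frac{Z(+)-Z(-)}{Z(+)+Z(-)},
\]
with $0/0=0$. We claim that if the branch has $\nu$ marked wires, each separated from $w$ by at least $j$ gates, then
\begin{equation}\label{bias}
|\beta|\leq\nu^6(3/4)^j.
\end{equation}
If $\nu=0$, then $\beta=0$ by symmetry. If $\nu\geq1$ and $j=0$, the bound is trivial. Otherwise we argue by induction on $j$, and we may assume that $Z(+)+Z(-)>0$.

Let $B$ be the first gate of the branch. Let $\beta_1,\dots,\beta_7$ be the biases of the branches beyond its other wires, ordered so that their numbers of marked wires satisfy $\nu_1\geq\dots\geq\nu_7$. Then
\[
\beta=\frac{\EE_{\mu_B}\big[x_0\prod_{i=1}^7(1+\beta_ix_i)\big]}{\EE_{\mu_B}\big[\prod_{i=1}^7(1+\beta_ix_i)\big]}.
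\]
The measure $(1+\beta_1x_1)\mu_B$ is a probability law, under which the mean of $x_0$ is at most $|\beta_1|/2$ in absolute value. Put $\rho=\sum_{i\geq2}|\beta_i|$. If $\rho\leq1/8$, the product over $i\geq2$ is within $e^\rho-1\leq2\rho$ of $1$, and so
\[
|\beta|\leq\frac{|\beta_1|/2+2\rho}{1-2\rho}\leq\frac{|\beta_1|}2+8\rho.
\]
The last bound on $|\beta|$ also holds when $\rho>1/8$, since $|\beta|\leq1$. For $i\geq2$ we have $\nu_i\leq\nu/2$, so $\sum_{i\geq2}\nu_i^6\leq\nu^6/32$. The induction hypothesis now gives $|\beta|\leq(\frac12+\frac14)\nu^6(3/4)^{j-1}$, which is \eqref{bias}.

\smallskip
\noindent\emph{Step 2: Cutting the middle layer.} Put $\delta=(16q)^6(3/4)^{\lfloor k/2\rfloor}$, which we may assume to be less than $1$. Take a wire of layer $\lfloor k/2\rfloor$ that joins two revealed gates, and cut it by giving its two ends independent signs. If $Z$ and $Z'$ are the expectations before and after the cut, then $Z=Z'(1+\beta\beta')$, where $\beta$ and $\beta'$ are the biases on the two sides. By \eqref{bias}, $|\beta\beta'|\leq\delta$. The same bound applies after earlier cuts.

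Once all such wires are cut, no component meets both layer $0$ and layer $k$. Reversing all signs above the cut shows that the final expectation is the same for both values of $b$. Therefore
\[
Z_{-1}\geq\Big(\frac{1-\delta}{1+\delta}\Big)^{16q}Z_1\geq(1-32q\delta)Z_1.
\]
Summing over the sequences of observations bounds the total variation distance by $32q\delta+o(1)$, as claimed.\qed

\subsection{Proof of Lemma \ref{lem:forest}}\label{app:three}

Suppose that the law of the labels on a finite forest depends on $b$. We show that the forest has at least $2^{km}$ edges.

\smallskip
\noindent\emph{Step 1: A linear relation.} By \eqref{labels}, the vector of labels is a $\ZZ_2$-linear image of the uniform secrets, shifted by $b$ times a fixed vector. Since its law depends on $b$, that vector is not in the image. Hence there are linear functionals $\varphi_{e,r}$ such that
\[
\sum_{e,r}\varphi_{e,r}(\gamma_{e,r})=b
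\]
for all secrets and both values of $b$. Call $(e,r)$ \emph{live} if $\varphi_{e,r}\neq0$.

Let $v$ own a round $r\in\{1,\dots,km\}$. The terms that contain $f^v_r$ must cancel. So, for every polynomial $f$ of degree at most $2$,
\[
\sum_{e\ni v}\varphi_{e,r}\big(\Lambda_{e,r}f(\alpha_{e,r})\big)=\psi_{v,r}(f(0)),\qquad\psi_{v,r}:=\sum_{e\ni v}\varphi_{e,r+1}\circ\pi_{r+1},
\]
where each sum runs over the edges that carry the check in question. The values of $f$ at $0$ and at two other points can be prescribed freely, and the maps $\Lambda_{e,r}$ are onto. This has two consequences for the number of live pairs $(e,r)$ at $v$.
\begin{enumerate}
\item[(a)] It is not equal to one. Otherwise we could take $f(0)=0$ and make the single live term non-zero.
\item[(b)] It is at least three if $\psi_{v,r}\neq0$. Otherwise we could make $f$ vanish at the live points while $\psi_{v,r}(f(0))\neq0$.
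\end{enumerate}

\smallskip
\noindent\emph{Step 2: Counting edges.} For a live pair $(e,r)$ with $r\leq km$, let $T(e,r)$ consist of $e$ and the part of the forest on the side of its sender $u$. We prove that $T(e,r)$ has at least $2^{r-1}$ edges, by induction on its size. This is clear if $r=1$, so let $r\geq2$.

Suppose first that $e$ is the only edge at $u$ for which check $r$ is live. Then $\psi_{u,r-1}=\varphi_{e,r}\circ\pi_r\neq0$. By (b), two edges $e',e''\neq e$ at $u$ are live for check $r-1$. The trees $T(e',r-1)$ and $T(e'',r-1)$ are edge-disjoint and strictly contained in $T(e,r)$. Each has at least $2^{r-2}$ edges, which gives the claim.

Suppose instead that $(e',r)$ is live for another edge $e'$ at $u$. By (a), the receiver of $e'$ has a live pair $(e'',r)$ with $e''\neq e'$. Then $T(e'',r)$ is strictly contained in $T(e,r)$ and has at least $2^{r-1}$ edges.

\smallskip
\noindent\emph{Step 3: Conclusion.} The coefficient of $b$ in the relation is $1$, so the number of live pairs $(e,km+1)$ is odd. Some agent $u\in\mathcal C_{2k}$ has an odd number of them, and then $\psi_{u,km}=\pi_{km+1}\neq0$. By (b) and Step 2, the forest has at least $3\cdot2^{km-1}$ edges.\qed

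\end{document}
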